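\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\trace}{tr}

\title{Robust Variable Selection and Estimation in Polynomial Time Under Leverage Points in Irrelevant Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse regression almost all predictors are irrelevant, and outlying values in these predictors are a known threat to variable selection.
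High-breakdown penalized estimators are computed by heuristics.
Existing polynomial-time guarantees against a constant fraction of leverage points need of order $s^2$ observations for $s$ relevant predictors.
We show that leverage points in irrelevant predictors do not force this cost.
Let an adversary replace the response and all irrelevant predictors in a small constant fraction $\eps$ of the observations.
We give a polynomial-time estimator with error of order $\sigma\sqrt{s\log(np)/n+\eps}$ as soon as $n\gtrsim s\log(np)$.
It requires two moments of the predictors and none of the errors, and it does not use $s$, $\eps$ or the error scale $\sigma$.
For Normal predictors with unknown covariance, an adaptive second stage selects exactly the true model once the non-zero coefficients exceed a multiple of $\sigma\{\sqrt{\log(np)/n}+\eps\sqrt{\log(1/\eps)}\}$.
In high dimensions this signal strength is necessary, up to the factor $\sqrt{\log(1/\eps)}$, even with clean predictors and unlimited computation.
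Lower bounds for low-degree polynomials indicate that below $s^2$ observations the relevant predictors cannot be contaminated freely, and that the term $\sqrt\eps$ cannot be improved without a condition on the signal strength.
\end{abstract}

\section{Introduction}

We study estimation and variable selection in the linear regression model
\begin{equation}\label{eq:model}
y = x\tr\beta^0+u ,
\end{equation}
where the predictors $x\in\R^p$ are independent of the error $u$, and only $s$ entries of $\beta^0$ are non-zero.
The dimension $p$ may be far larger than the sample size $n$.
The errors may have no moments, and a fraction $\eps$ of the observations may be contaminated in both the response and the predictors.

The classical protection against such contamination is a bounded loss.
Penalized versions include sparse least trimmed squares (Alfons et al., 2013), the MM-LASSO (Smucler and Yohai, 2017) and PENSE (Cohen Freue et al., 2019).
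Kepplinger (2021) introduces adaptive PENSE and proves its oracle property for fixed $p$ and uncontaminated data, without knowledge of the error scale and with two moments of the predictors.
That paper draws particular attention to contamination in \emph{irrelevant} predictors.
It demonstrates that extreme values in these predictors attract false selections, and its main simulation places all artificial leverage points in them.
It also points out why down-weighting leverage points is problematic: one does not know which predictors matter.
The evidence that adaptive penalties solve this problem is empirical; see also Mozafari-Majd and Koivunen (2023).
All of these estimators minimize non-convex objectives, and the algorithms used for them are not guaranteed to find the minimum.

Polynomial-time guarantees depend sharply on whether the predictors are contaminated.
If only responses are, convex methods tolerate a constant $\eps$ with $n$ of order $s\log p$ (Dalalyan and Thompson, 2019; Karmalkar and Price, 2019).
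If predictors are contaminated too, the method of Chen et al.\ (2013) tolerates a fraction of order $1/(\sqrt s\log p)$.
Methods which tolerate a constant fraction need at least of order $s^2$ observations (Balakrishnan et al., 2017; Liu et al., 2020; Sasai and Fujisawa, 2022).
The result closest to ours is due to Liu and Novikov (2024).
Given $s$, $\eps$ and $\sigma$, their estimator has error $O(\sigma\sqrt\eps)$ if $n\gtrsim s^2\log(p)/\eps$ and the predictors have bounded third and coordinate-wise fourth moments.
There is strong evidence that the quadratic sample size is unavoidable under unrestricted contamination (Brennan and Bresler, 2020; Liu and Novikov, 2024).
For sparse means it can be avoided by screening one coordinate at a time if the signal is strong (Ma et al., 2023).
In regression such screening fails, because with $s$ equal coefficients and independent predictors each marginal correlation is at most $s^{-1/2}$, however strong the signal.

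This paper shows that Kepplinger's distinction between relevant and irrelevant predictors separates the two regimes.
Our first contribution is an estimator which withstands arbitrary contamination of the response and of all $p-s$ irrelevant predictors in a constant fraction of the observations, at the sample size the LASSO needs for clean data (Theorem~\ref{thm:pre}).
The estimator does not know which predictors are irrelevant.
It measures leverage only in directions suggested by its current fit, and we prove that no other sparse direction needs to be examined.

Our second contribution is an exact oracle property under this contamination (Theorem~\ref{thm:oracle}).
For Normal predictors, a logarithmic number of adaptively penalized fits recovers the true model at essentially the smallest signal strength at which any method can.
No incoherence or irrepresentable condition is imposed on the unknown covariance matrix.
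The main step is a coordinate-wise bound on the oracle fit which holds simultaneously for all contaminations and needs only $n\gtrsim s\log(np)$.

Several ingredients are borrowed.
The weight update is the filter of Diakonikolas et al.\ (2016), in its soft form.
Diakonikolas et al.\ (2019a) alternate filtering and fitting, and Pensia et al.\ (2020) filter the predictors before a convex robust fit.
Clipping heavy-tailed predictors follows Fan et al.\ (2021).
Lemma~\ref{lem:clean} combines resilience (Steinhardt et al., 2018) with Gaussian rounding (Depersin and Lecu\'e, 2022).
The second stage and its contraction argument follow the multi-stage convex relaxation of Zhang (2013); see also Fan et al.\ (2018).

Section~\ref{sec:method} defines the contamination model and the estimators, and Section~\ref{sec:computing} explains how they are computed.
Section~\ref{sec:theory} states the guarantees and the lower bounds.
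All proofs are in the Appendix.

\subsection{Notation}
The support of $\beta^0$ is $S$, and $s=|S|\ge1$.
We assume $n,p\ge2$ and put
\[
\ell=\log(np),\qquad \lambda_0=\sqrt{\ell/n}.
\]
Observations are indexed by $i$ and predictors by $j$.
Uncontaminated data carry a star, the preliminary estimate a tilde, and the adaptive estimate a circumflex.
The Euclidean norm is $\|\cdot\|$, and $e_j$ is the $j$-th unit vector.
The vector $v_T$ agrees with $v$ on the index set $T$ and is zero elsewhere.

\section{Active-set weighted regression}\label{sec:method}

Let $(y_i^*,x_i^*)$, $i=1,\dots,n$, be independent observations from~\eqref{eq:model}, with errors $u_i$.
We call the observed sample $(y_i,x_i)$ an \emph{$(\eps,m)$-contamination} if there is a set $O$ with $|O|\le\eps n$ such that
\begin{itemize}
\item $(y_i,x_i)=(y_i^*,x_i^*)$ for $i\notin O$, and
\item for each $i\in O$, there are at most $m$ indices $j\in S$ with $x_{ij}\ne x_{ij}^*$.
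\end{itemize}
For $i\in O$ the response and all irrelevant predictors are arbitrary.
The set $O$ and the new values may depend on $\beta^0$ and on the whole uncontaminated sample.
The case $m=s$ is the usual replacement model.
Our main interest is $m=0$, the pattern in the main simulation of Kepplinger (2021).
The supplementary scenario there has $m=2$.

Let $z_i$ be $x_i$ with every entry clipped to $[-1/\lambda_0,1/\lambda_0]$.
The preliminary estimate $\tilde\beta$ is a LAD-LASSO fit (Wang et al., 2007) with observation weights $w\in[0,1]^n$, that is, a solution of
\begin{equation}\label{eq:lad}
\min_{b\in\R^p}\ \avg w_i\,|y_i-z_i\tr b|+A_2\lambda_0\|b\|_1 .
\end{equation}
The weights are derived from leverage scores.
For $k\in\{1,\dots,n\}$ and a positive semidefinite $p\times p$ matrix $U$, the score of observation $i$ is
\[
q_i(k,U)=\min\Bigl\{z_i\tr Uz_i,\ \frac{(z_i\tr Uz_i)^{1/2}}{\lambda_0\sqrt k}\Bigr\}.
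\]
Given a fit $b$, let $T_k$ index its $\min(k,p)$ largest entries in absolute value, with ties broken by index.
The set $\cT(b)$ of \emph{tests} consists of the following pairs $(k,U)$:
\begin{enumerate}[label=(T\arabic*)]
\item\label{t:head} any $k$, and any $U\succeq0$ with $\trace U\le1$ which vanishes outside $T_k\times T_k$;
\item\label{t:tail} any $k$ with $b_{T_k^c}\ne0$, and $U=vv\tr$ for $v=b_{T_k^c}/\max\{\|b_{T_k^c}\|,\|b_{T_k^c}\|_1/\sqrt k\}$;
\item\label{t:col} $k=1$ and $U=e_je_j\tr$, for any $j$.
\end{enumerate}
The algorithm in Section~\ref{sec:algorithm} returns weights $w$ and a solution $\tilde\beta$ of~\eqref{eq:lad} such that
\begin{equation}\label{eq:pass}
\avg w_i\,q_i(k,U)\le3A_1\qquad\text{for all }(k,U)\in\cT(\tilde\beta).
\end{equation}
Here $A_1$ and $A_2$ are absolute constants.

The adaptive stage uses an upper bound $\eps\in(0,1/e)$ on the contaminated fraction and the constant $\kappa$ from the assumptions in Section~\ref{sec:theory}.
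Put
\[
\nu=\lambda_0+\eps\sqrt{\log(1/\eps)},\qquad M_\eps=\sqrt{2\log(1/\eps)} .
\]
The scale estimate $\tau$ is the $\lceil\kappa n/4\rceil$-th smallest of the values $|y_i-x_i\tr\tilde\beta|$, rounded down to an integer power of two.
New weights $\omega$ solve the linear program
\begin{equation}\label{eq:omega}
\min_{\omega\in[0,1]^n}\ \max_j\ \avg\omega_i\,(|x_{ij}|-M_\eps)_+\qquad\text{subject to }\sum_{i=1}^n(1-\omega_i)\le\eps n .
\end{equation}
Let $\rho_\tau(t)$ equal $t^2/(2\tau)$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise, and write
\[
L_\omega(b)=\avg\omega_i\,\rho_\tau(y_i-x_i\tr b).
\]
With $\lambda=A_3\nu$, $\theta=A_4\tau\lambda$ and $b^{(0)}=\tilde\beta$, we iterate
\begin{equation}\label{eq:adaptive}
S_t=\{j:|b^{(t)}_j|>\theta\},\qquad
b^{(t+1)}\in\argmin_{b\in\R^p}\ L_\omega(b)+\lambda\sum_{j\notin S_t}|b_j| .
\end{equation}
The selected model $\hat S$ is $S_t$ at $t=\lceil\log_2p\rceil$.
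The adaptive estimate $\hat\beta$ minimizes $\sum_i\rho_\tau(y_i-x_i\tr b)$ over vectors supported on $\hat S$.
This last fit gives full weight to every observation, so none is lost because of a value in a discarded predictor.

\subsection{Why the active set suffices}\label{sec:why}

Clipping alone does not protect~\eqref{eq:lad}, even if $m=0$.
As an illustration, take standard Normal predictors and $w_i=1$.
In $\eps n$ observations, set $k$ irrelevant predictors to $1$ and the response to a large value $Y$.
At any fixed $b$ the objective grows like $\eps Y$.
Giving each of the $k$ predictors the coefficient $Y/k$ costs at most about $(k^{-1/2}+A_2\lambda_0)Y$.
So the fit breaks down once $k\gg\eps^{-2}$ and $\eps\gg\lambda_0$, although no single predictor value is unusual.

Earlier methods guard against this by bounding the leverage in \emph{all} sparse directions.
That is a sparse principal component problem, and it is the source of the sample size $s^2$.
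It does not become easier when $m=0$, since the adversary can hide a sparse direction among the irrelevant predictors.

However, only the leverage in the direction of the estimation error matters.
For $T=T_k$ with $k\ge s$, this error is
\begin{equation}\label{eq:split}
\tilde\beta-\beta^0=(\tilde\beta-\beta^0)_T+\tilde\beta_{T^c}-\beta^0_{T^c}.
\end{equation}
The first term lies in a known subspace of dimension at most $k$ and is covered by~\ref{t:head}.
The second is a known vector and is covered by~\ref{t:tail}.
The third is unknown, but it involves only relevant predictors.
Leverage in irrelevant predictors can therefore do harm only by entering the fit, and then the tests detect it.

\section{Computing the estimates}\label{sec:computing}

\subsection{Selecting hyper-parameters}
The preliminary estimate depends only on the absolute constants $A_1,A_2$ and on the normalization of the predictors in~\ref{a:moment} below.
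It uses none of $s$, $m$, $\eps$, $\kappa$ or the error scale.
The constants $A_3,A_4$ of the adaptive stage depend only on $\kappa$.
The proofs show how the four constants are to be chosen, but we have not optimized them.

\subsection{Algorithm for the weights}\label{sec:algorithm}
Start from $w_i=1$ for all $i$ and repeat the following steps.
\begin{enumerate}
\item Compute a solution $b$ of~\eqref{eq:lad}.
\item Find $(k,U)\in\cT(b)$ for which $\frac1n\sum_iw_iq_i(k,U)$ is within $A_1$ of its maximum over $\cT(b)$.
\item If this value is at most $2A_1$, return $\tilde\beta=b$ and $w$.
Otherwise replace each $w_i$ by $w_i\{1-q_i(k,U)/q_{\max}\}$, where $q_{\max}$ is the largest score among observations with positive weight.
\end{enumerate}
Every update sets at least one more weight to zero.
Hence the algorithm stops after at most $n+1$ rounds, and its output satisfies~\eqref{eq:pass}.
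Step~1 is a linear program.
The scores are concave in $U$, so step~2 consists of $n$ semidefinite programs, solved to constant additive accuracy, and at most $n+p$ direct evaluations.
The adaptive stage adds one linear program and $O(\log p)$ convex quadratic programs.
Both estimates are thus computable in polynomial time.

\section{Finite-sample theory}\label{sec:theory}

We assume that the following conditions hold for some $\kappa\in(0,1/2]$ and $\sigma>0$.
\begin{enumerate}[label={[A\arabic*]},series=assumptions]
\item\label{a:moment} $\E(x\tr v)^2\le\|v\|^2$ for all $v\in\R^p$.
\item\label{a:ball} $\PP(|x\tr v|\ge\kappa\|v\|)\ge\kappa$ for all $v\in\R^p$.
\item\label{a:error} $\max\{\PP(u>t),\PP(u<-t)\}\le\frac12-\kappa t/\sigma$ for $0\le t\le\sigma$.
\end{enumerate}
These are quantitative versions of the conditions in Kepplinger (2021).
Condition~\ref{a:moment} bounds second moments only, so even the uncontaminated sample may have extreme values in every observation.
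Condition~\ref{a:ball} keeps the predictors from concentrating near a hyperplane through the origin.
Condition~\ref{a:error} holds for every symmetric unimodal density, with $\kappa=1/4$ and $\sigma$ the median of $|u|$.

\begin{theorem}\label{thm:pre}
There are absolute constants $A_1,A_2,c,C>0$ with the following property.
Assume \ref{a:moment}--\ref{a:error} and
\[
r:=\Bigl\{\frac{s\log(np)}{n}+(m+1)\eps\Bigr\}^{1/2}\le c\kappa^3 .
\]
Then with probability at least $1-1/(np)$, simultaneously for all $(\eps,m)$-contaminations,
\[
\|\tilde\beta-\beta^0\|\le C\kappa^{-4}\sigma r
\qquad\text{and}\qquad
\|\tilde\beta-\beta^0\|_1\le C\kappa^{-4}\sigma r^2/\lambda_0 .
\]
\end{theorem}

For bounded $m$, a constant fraction of bad leverage points is tolerated with $n$ of order $s\log(np)$.
The bound does not depend on the size of $\beta^0$, on the size of the outliers, or on the number of contaminated irrelevant predictors.
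If $u=0$, then \ref{a:error} holds for every $\sigma>0$ and $\beta^0$ is recovered exactly.

Under these weak assumptions, thresholding $\tilde\beta$ recovers $S$ if all non-zero coefficients exceed $2C\kappa^{-4}\sigma r$ in absolute value.
The adaptive stage removes the factor $\sqrt s$ from this requirement and replaces $\sqrt\eps$ by nearly $\eps$.
For this we add one condition.
\begin{enumerate}[label={[A\arabic*]},resume=assumptions]
\item\label{a:normal} $x\sim N_p(0,\Sigma)$ for an unknown $\Sigma$, and $\PP(|u|\le t)\le2t/\sigma$ for all $t\ge0$.
\end{enumerate}
The errors still need no moments and need not be symmetric.
Normal and Cauchy errors with scale $\sigma$ satisfy \ref{a:error} and \ref{a:normal} with $\kappa=1/4$.

\begin{theorem}\label{thm:oracle}
There are constants $A_3,A_4,c,C>0$, depending only on $\kappa$, with the following property.
Assume \ref{a:moment}--\ref{a:normal}, $0<\eps\le c$, $n\ge Cs\log(np)$ and
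\begin{equation}\label{eq:betamin}
\min_{j\in S}|\beta^0_j|\ \ge\ C\sigma\Bigl\{\sqrt{\frac{\log(np)}n}+\eps\sqrt{\log(1/\eps)}\Bigr\}=C\sigma\nu .
\end{equation}
Then with probability at least $1-2/(np)$, simultaneously for all $(\eps,0)$-contaminations:
\begin{enumerate}[label=(\roman*)]
\item $\hat S=S$, so $\hat\beta$ is the Huber fit of the true model to all $n$ observations, at scale $\tau$;
\item $\|\hat\beta-\beta^0\|_\infty\le C\sigma\nu$ and $\|\hat\beta-\beta^0\|\le C\sigma(\sqrt{s/n}+\nu)$.
\end{enumerate}
\end{theorem}

By part~(i), any other estimator fitted to the selected predictors, such as an S- or MM-estimator, also coincides with its oracle version.
On the event of the theorem its value does not depend on the irrelevant predictors at all.

\subsection{Lower bounds}

The following bound uses standard arguments.
It shows that~\eqref{eq:betamin} is necessary up to the factor $\sqrt{\log(1/\eps)}$ whenever $p\ge\max(n,2s)$.

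\begin{proposition}\label{prop:lower}
Let $x\sim N_p(0,I)$, $u\sim N(0,1)$, $p\ge s+7$, and
\[
0<a\le\tfrac12\max\bigl\{\eps,\sqrt{\log(p-s+1)/n}\bigr\}.
\]
For every selection method there are a vector $\beta^0$ with $s$ non-zero entries, all equal to $a$, and a contamination of at most $\eps n$ responses, for which the method returns $S$ with probability at most $5/8$.
\end{proposition}

Two further limits are computational.
For sequences of distributions $P$ and $Q$ of the sample, we say that \emph{degree $D$ does not separate them} if
\[
|\E_PF-\E_QF|=o(1)\,(\operatorname{Var}_QF)^{1/2}
\]
uniformly over polynomials $F$ of degree at most $D$ in the data.
For $D$ much larger than $\log(np)$ this is commonly taken as evidence that no polynomial-time test distinguishes $P$ from $Q$ (Kunisky et al., 2019).
It is not a proof of that statement.

\begin{theorem}\label{thm:lowdegree}
Fix $\eps\in(0,1/2)$.
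Let $n,s\to\infty$ with $p\ge s^2$, and let $D\ge1$ satisfy $nD^5=o(s^2)$.
In each case below there are a distribution $Q$ of an uncontaminated sample and a mixture $P$ of distributions of contaminated samples which degree $D$ does not separate.
\begin{enumerate}[label=(\roman*)]
\item Only relevant predictors are altered.
Under $Q$ we have $\beta^0=0$.
Under $P$ there are $s$ equal non-zero coefficients, whose ratio to the standard deviation of the errors can be prescribed arbitrarily.
\item Only responses and irrelevant predictors are altered.
Every coefficient vector under $P$ is at distance at least $\sqrt\eps/8$ from the one under $Q$.
\end{enumerate}
All models involved have at most $s$ relevant predictors, Normal errors with variance at most $1$, and Normal predictors with $I/2\preceq\Sigma\preceq I$.
Under $P$, at most $\eps n$ observations are altered with probability tending to one.
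\end{theorem}

Part~(i) is a strong-signal variant of known bounds (Liu and Novikov, 2024) and is included for contrast with Theorem~\ref{thm:oracle}.
Contaminating the $s$ relevant predictors can hide even a very strong signal, while contaminating the response and the other $p-s$ predictors cannot.
Part~(ii) embeds the moment-matching construction of Diakonikolas et al.\ (2019b) in the irrelevant predictors; see Adil et al.\ (2026) for the dense problem.
It indicates that the term $\sqrt\eps$ in Theorem~\ref{thm:pre} is the best available in polynomial time when $n\ll s^2$.
The smaller error in Theorem~\ref{thm:oracle} thus relies on~\eqref{eq:betamin}.

\section{Conclusions}

The quadratic sample size of efficient robust sparse regression is caused by leverage in the relevant predictors.
Bad leverage points in the irrelevant predictors can be handled at the sample size needed for clean data, without moments of the errors and without knowing their scale.
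For Normal predictors, adaptive penalization then selects the true model at nearly the optimal signal strength.
This proves, for a computable estimator and in high dimensions, the kind of robust variable selection that Kepplinger (2021) observes for adaptive PENSE.

The results do not concern adaptive PENSE itself, and we have not studied our estimators numerically.
The tolerated fraction of contamination is a small constant depending on $\kappa$, and its largest possible value is not determined here.
It also remains open whether Theorem~\ref{thm:oracle} extends beyond Normal predictors.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adil, D., B{\l}asiok, J., Chen, H. and Sridharan, D.~N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.
\item Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Ann. Appl. Stat.} 7.
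\item Balakrishnan, S., Du, S.~S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. \emph{COLT}.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
\item Chen, Y., Caramanis, C. and Mannor, S. (2013). Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.
\item Cohen Freue, G.~V., Kepplinger, D., Salibi\'an-Barrera, M. and Smucler, E. (2019). Robust elastic net estimators for variable selection and identification of proteomic biomarkers. \emph{Ann. Appl. Stat.} 13.
\item Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS}.
\item Depersin, J. and Lecu\'e, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.} 50.
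\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.
\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Steinhardt, J. and Stewart, A. (2019a). Sever: a robust meta-algorithm for stochastic optimization. \emph{ICML}.
\item Diakonikolas, I., Kong, W. and Stewart, A. (2019b). Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}.
\item Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. \emph{Ann. Statist.} 46.
\item Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} 49.
\item Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. \emph{SOSA}. arXiv:1809.08055.
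\item Kepplinger, D. (2021). Robust variable selection and estimation via adaptive elastic net S-estimators for linear regression. arXiv:2107.03325.
\item Kunisky, D., Wein, A.~S. and Bandeira, A.~S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.
\item Liu, L., Shen, Y., Li, T. and Caramanis, C. (2020). High dimensional robust sparse regression. \emph{AISTATS}. arXiv:1805.11643.
\item Ma, J., Chen, R.~R., He, Y., Fattahi, S. and Hu, W. (2023). Sparse mean estimation in adversarial settings via incremental learning. arXiv:2305.15276.
\item Mozafari-Majd, E. and Koivunen, V. (2023). The adaptive $\tau$-Lasso: robustness and oracle properties. arXiv:2304.09310.
\item Pensia, A., Jog, V. and Loh, P.-L. (2020). Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.
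\item Sasai, T. and Fujisawa, H. (2022). Outlier robust and sparse estimation of linear regression coefficients. arXiv:2208.11592.
\item Smucler, E. and Yohai, V.~J. (2017). Robust and sparse estimators for linear regression models. \emph{Comput. Statist. Data Anal.} 111.
\item Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, H., Li, G. and Jiang, G. (2007). Robust regression shrinkage and consistent variable selection through the LAD-Lasso. \emph{J. Bus. Econom. Statist.} 25.
\item Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.
\end{list}}

\appendix
\section{Proofs}

The concentration and comparison inequalities used below can be found in Boucheron et al.\ (2013) and Vershynin (2018).
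The letters $C,c$ denote positive constants which may change from line to line.
They are absolute in Sections~\ref{app:clean} and~\ref{app:pre}, and depend only on $\kappa$ in Sections~\ref{app:oracle} and~\ref{app:selection}.
Under the hypotheses of Theorems~\ref{thm:pre} and~\ref{thm:oracle} we may assume $n\ge8$ and $\lambda_0\le r\le1$.
We write $z_i^*$ for the clipped version of $x_i^*$, and $q_i^*$ for the scores computed from $z_i^*$.

\subsection{Preliminary results concerning the uncontaminated sample}\label{app:clean}

\begin{lemma}\label{lem:process}
Assume \ref{a:moment}.
Let $f(u,t)$ be $1$-Lipschitz in $t$ with $f(u,0)=0$, and fix $R>0$.
With probability at least $1-e^{-3\ell}$,
\[
\sup_{\|v\|_1\le R}\Bigl|\avg f(u_i,v\tr z_i^*)-\E f(u,v\tr x)\Bigr|\le C_1\lambda_0R .
\]
\end{lemma}

\begin{proof}
Since $\E(|x_j|-1/\lambda_0)_+\le\lambda_0\E x_j^2\le\lambda_0$, clipping changes the expectation by at most $\lambda_0R$.
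Let $Z$ be the supremum with the expectation of the clipped version as centering.
With independent random signs $\xi_i$, symmetrization, contraction and the maximal form of Bernstein's inequality give
\[
\E Z\le4R\,\E\Bigl\|\avg\xi_iz_i^*\Bigr\|_\infty
\le CR\Bigl\{\sqrt{\frac{\log2p}n}+\frac{\log2p}{n\lambda_0}\Bigr\}\le C\lambda_0R .
\]
The summands $f(u_i,v\tr z_i^*)$ are bounded by $R/\lambda_0$ and have second moment at most $R^2$.
By Bousquet's inequality, $Z\le C\{\E Z+R\sqrt{\ell/n}+R\ell/(n\lambda_0)\}\le C\lambda_0R$ with the stated probability.
\end{proof}

For $M>0$ let $H_M(t)=\min(t^2/M,|t|)$.
This function is $2$-Lipschitz, non-decreasing in $|t|$ and non-increasing in $M$.
It satisfies $|t|\le M+H_M(t)$.
With $r_k=\lambda_0\sqrt k$, the scores are
\begin{equation}\label{eq:score}
q_i(k,U)=r_k^{-1}H_{1/r_k}\bigl((z_i\tr Uz_i)^{1/2}\bigr).
\end{equation}

\begin{lemma}\label{lem:clean}
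Assume \ref{a:moment}.
There is an absolute constant $A_1$ such that, with probability at least $1-e^{-2\ell}$, both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $v\in\R^p$, $\gamma>0$ and $a\in[0,1]^n$ with $\sum_ia_i\le\gamma n$,
\[
\avg a_i|v\tr z_i^*|\le3\sqrt\gamma\,\|v\|+C\lambda_0\|v\|_1 .
\]
\item $\frac1n\sum_iq_i^*(k,U)\le A_1$ for all $k$ and all $U\succeq0$ with $\trace U\le1$ and $\sum_j\sqrt{U_{jj}}\le\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for all $v$ and all $M>0$,
\begin{equation}\label{eq:huber}
\avg H_M(v\tr z_i^*)\le\frac{2\|v\|^2}M+C\lambda_0\|v\|_1 .
\end{equation}
Both sides are homogeneous of degree one in $(v,M)$, so let $\|v\|_1=1$.
Consider the grid $\lambda_0,2\lambda_0,4\lambda_0,\dots$, ending at its first point that is at least $\lambda_0^{-3}$.
It has at most $2\log_2n+2\le n$ points.
Apply Lemma~\ref{lem:process} to $H_M/2$ at each of them.
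With probability at least $1-ne^{-3\ell}$, the left side of~\eqref{eq:huber} is at most $\|v\|^2/M+2C_1\lambda_0$ at every grid point.
Monotonicity in $M$ gives~\eqref{eq:huber} between grid points.
Above the grid, $|v\tr z_i^*|\le1/\lambda_0$ gives $H_M(v\tr z_i^*)\le\lambda_0$.
Below the grid, use $H_M(t)\le|t|\le\lambda_0+H_{\lambda_0}(t)$.
This proves~\eqref{eq:huber}.

Part~(a) follows from $|t|\le M+H_M(t)$ with $M=\|v\|/\sqrt\gamma$.

For part~(b), fix the sample and draw $v\sim N_p(0,U)$.
Then $\E_v\|v\|^2\le1$ and $\E_v\|v\|_1\le\sqrt k$.
A centered Normal variable is at least its standard deviation in absolute value with probability above $0.3$.
Hence $\E_vH_M(v\tr z)\ge0.3\,H_M((z\tr Uz)^{1/2})$ for every $z$.
Average~\eqref{eq:huber} over $v$ with $M=1/r_k$.
By~\eqref{eq:score}, this gives $0.3\,r_k\cdot\frac1n\sum_iq_i^*(k,U)\le(2+C)r_k$.
\end{proof}

\subsection{Error of the preliminary estimator}\label{app:pre}

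Let $(\tilde\beta,w)$ be the output of the algorithm and $h=\tilde\beta-\beta^0$.
The remaining influence of the contaminated observations is measured by the seminorm
\[
B(v)=\frac1n\sum_{i\in O}w_i|z_i\tr v| .
\]

\begin{lemma}\label{lem:weights}
On the event of Lemma~\ref{lem:clean}, for every $(\eps,m)$-contamination,
\[
\sum_{i\notin O}(1-w_i)\le\eps n
\qquad\text{and}\qquad
B(h)\le C\,(r\|h\|+\lambda_0\|h\|_1),
\]
where $C$ does not depend on $A_2$.
\end{lemma}

\begin{proof}
Every test satisfies the conditions of Lemma~\ref{lem:clean}(b); for \ref{t:head} this is the Cauchy--Schwarz inequality.
When an update is made, the weighted scores sum to more than $2A_1n$.
Observations outside $O$ contribute at most $A_1n$ to this sum.
So each update removes more weight inside $O$ than outside $O$.
At most $\eps n$ can be removed inside $O$ in total, which proves the first claim.

Let $k=\lceil r^2/\lambda_0^2\rceil$, so that $s\le k\le n$ and $r\le r_k\le2r$.
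Let $T$ be the set $T_k$ for the fit $\tilde\beta$.
If $(k,vv\tr)\in\cT(\tilde\beta)$, then $|z_i\tr v|\le1/r_k+r_kq_i(k,vv\tr)$ by~\eqref{eq:score}, and~\eqref{eq:pass} gives
\begin{equation}\label{eq:tested}
B(v)\le\eps/r_k+3A_1r_k\le Cr .
\end{equation}
We now bound the three terms of~\eqref{eq:split}.

By~\ref{t:head} and~\eqref{eq:tested}, $B(h_T)\le Cr\|h\|$.

The set $T$ indexes at least $s$ largest entries of $\tilde\beta$, and $\tilde\beta_{S^c}=h_{S^c}$.
Hence $\|\tilde\beta_{T^c}\|\le\|\tilde\beta_{S^c}\|\le\|h\|$, and likewise $\|\tilde\beta_{T^c}\|_1\le\|h\|_1$.
By~\ref{t:tail}, \eqref{eq:tested} and $r/\sqrt k\le\lambda_0$, we get $B(\tilde\beta_{T^c})\le C(r\|h\|+\lambda_0\|h\|_1)$.

Finally let $v=\beta^0_{T^c}=\tilde\beta_{T^c}-h_{T^c}$.
This vector is supported on $S$, and $\|v\|\le2\|h\|$.
Lemma~\ref{lem:clean}(a) gives
\[
\frac1n\sum_{i\in O}|v\tr z_i^*|\le C(\sqrt\eps+\lambda_0\sqrt s)\|v\| .
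\]
If $m=0$, the left side bounds $B(v)$.
For general $m$, note that $q_i(1,e_je_j\tr)=z_{ij}^2$ because $|z_{ij}|\le1/\lambda_0$.
By~\ref{t:col}, \eqref{eq:pass} and Lemma~\ref{lem:clean}(b), $\sum_iw_i(z_{ij}-z_{ij}^*)^2\le8A_1n$ for every $j$.
At most $m\eps n$ entries in the columns $S$ are altered.
The Cauchy--Schwarz inequality over these entries gives
\[
\frac1n\sum_{i\in O}w_i|v\tr(z_i-z_i^*)|\le\sqrt{8A_1m\eps}\,\|v\| .
\]
Hence $B(v)\le Cr\|h\|$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
Let $J$ be the set of $i$ for which $|x_{ij}^*|>1/\lambda_0$ for some $j\in S$.
Its size is binomial with mean at most $ns\lambda_0^2=s\ell$.
Therefore $\PP(|J|>5s\ell)\le e^{(e-1)s\ell-5s\ell}\le e^{-3\ell}$.
We work on the event of Lemma~\ref{lem:clean} and assume $|J|\le5s\ell$.

Let $g=th$ with $t\in[0,1]$, and put $\Delta_i(g)=|u_i-g\tr z_i^*|-|u_i|$, so that $|\Delta_i(g)|\le|g\tr z_i^*|$.
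Let $a_i=1$ for $i\in O\cup J$ and $a_i=1-w_i$ otherwise.
By Lemma~\ref{lem:weights}, $\sum_ia_i\le2\eps n+5s\ell\le5r^2n$.
For $i\notin O$ we have $z_i=z_i^*$, and for $i\notin O\cup J$ also $y_i-z_i\tr\beta^0=u_i$.
Considering the cases $i\in O$, $i\in J\setminus O$ and $i\notin O\cup J$ separately gives
\[
w_i\bigl\{|y_i-z_i\tr(\beta^0+g)|-|y_i-z_i\tr\beta^0|\bigr\}
\ge\Delta_i(g)-2a_i|g\tr z_i^*|-\one\{i\in O\}\,w_i|g\tr z_i| .
\]
By Lemmas~\ref{lem:clean}(a) and~\ref{lem:weights}, the two subtracted terms have average at most $C_2(r\|g\|+\lambda_0\|g\|_1)$, where $C_2$ does not depend on $A_2$.
Moreover,
\[
\|\beta^0+g\|_1-\|\beta^0\|_1\ge\|g\|_1-2\sqrt s\,\|g\| .
\]
By convexity, the objective~\eqref{eq:lad} is no larger at $\beta^0+g$ than at $\beta^0$.
Choose $A_2=C_1+C_2+2$ and put $\bar r=(C_2+2A_2)r$.
Since $\lambda_0\sqrt s\le r$, we obtain
\begin{equation}\label{eq:basic}
\avg\Delta_i(g)+(C_1+2)\lambda_0\|g\|_1\le\bar r\,\|g\| .
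\end{equation}

Next consider $\Delta(g)=\E(|u-g\tr x|-|u|)$ for fixed $g$.
For $a>0$, condition \ref{a:error} gives
\[
\E(|u-a|-|u|)=\int_0^a\{1-2\PP(u>t)\}\,dt\ge\int_0^a\frac{2\kappa\min(t,\sigma)}\sigma\,dt\ge\kappa H_\sigma(a).
\]
The same bound holds for $a<0$.
With \ref{a:ball} it follows that $\Delta(g)\ge\kappa^2H_\sigma(\kappa\|g\|)\ge0$.

Put $R=2(C_1+1)\kappa^{-4}\sigma\bar r$.
If $c$ is small enough, then $\kappa R\le\sigma$.
Apply Lemma~\ref{lem:process} to $f(u,t)=|u-t|-|u|$ with the deterministic radius $\bar rR/\lambda_0$.
Suppose that $\max(\|h\|,\lambda_0\|h\|_1/\bar r)>R$, and choose $g=th$ for which this maximum equals $R$.
Then~\eqref{eq:basic} gives
\[
\Delta(g)+(C_1+2)\lambda_0\|g\|_1\le(C_1+1)\bar rR .
\]
Hence $\lambda_0\|g\|_1<\bar rR$, and so $\|g\|=R$.
But then $\Delta(g)\ge\kappa^4R^2/\sigma=2(C_1+1)\bar rR$, a contradiction.
Therefore $\|h\|\le R$ and $\|h\|_1\le\bar rR/\lambda_0$.

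The three events used depend only on the uncontaminated sample.
They fail with total probability at most $3e^{-2\ell}\le1/(np)$.
\end{proof}

\subsection{Preliminary results concerning the oracle fit}\label{app:oracle}

In this section and the next, the hypotheses of Theorem~\ref{thm:oracle} are in force and $m=0$.
Both $r$ and $\nu_2=\sqrt{s/n}+\nu$ can then be made smaller than any given constant depending on $\kappa$.
``With high probability'' means outside an event of probability at most $Ce^{-2\ell}$ which depends only on the uncontaminated sample.

For a bounded set $A$ let $\cW(A)=\E\sup_{a\in A}a\tr\xi$, where $\xi$ is a standard Normal vector.
We use three standard facts.
\begin{itemize}
\item \emph{Concentration.}
An $L$-Lipschitz function of $\xi$ exceeds its mean by more than $L\sqrt{6\ell}$ with probability at most $e^{-3\ell}$.
For a uniform vector on the unit sphere of $\R^s$, the same holds with $CL\sqrt{\ell/s}$.
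\item \emph{Sudakov--Fernique.}
If $F$ is $L$-Lipschitz on $A$, then $\cW(F(A))\le L\,\cW(A)$.
\item \emph{Chevet--Gordon.}
If $G$ is an $n\times s$ standard Normal matrix and $A\subset\R^n$, then
\[
\E\sup_{a\in A}\|G\tr a\|\le\cW(A)+\sqrt s\,\sup_{a\in A}\|a\| .
\]
\end{itemize}
Put $\tau_0=\kappa\sigma/64$ and $c_0=\kappa^5/512$.

\begin{lemma}\label{lem:normal}
There is a constant $c_1>0$ such that the following hold with high probability.
\begin{enumerate}[label=(\alph*)]
\item For all unit vectors $v$ with $\lambda_0\|v\|_1\le c_1$,
\[
\avg\one\{|u_i|\le\tau_0/4\}\min\{(v\tr x_i^*)^2,1\}\ge3c_0 .
\]
\item For every contamination and every $j$, the weights from~\eqref{eq:omega} satisfy
\[
\frac1n\sum_{i\in O}\omega_i(|x_{ij}|+|x_{ij}^*|)\le C\nu .
\]
\item Whenever the bounds of Theorem~\ref{thm:pre} hold, $\tau\in[\tau_0,\sigma/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
With high probability $\frac1n\sum_i(x_{ij}^*)^2\le4$ for all $j$.
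Then $\frac1n\sum_i|v\tr(x_i^*-z_i^*)|\le4\lambda_0\|v\|_1$ for all $v$.
So Lemma~\ref{lem:process} also holds for the unclipped predictors, with constant $C_1+4$.

(a) By \ref{a:ball}, \ref{a:error} and independence, each summand has expectation at least $(\kappa^2/128)\kappa^3=4c_0$.
It is $2$-Lipschitz in $v\tr x_i^*$.
Apply Lemma~\ref{lem:process} with $R=c_1/\lambda_0$, where $2(C_1+4)c_1=c_0$.

(b) We have $\E(|x_j|-M_\eps)_+\le2\eps$.
By concentration, $\frac1n\sum_i(|x_{ij}^*|-M_\eps)_+\le C\nu$ for all $j$.
The indicator of the complement of $O$ is feasible in~\eqref{eq:omega}, so the optimal value there is also at most $C\nu$.
Now use $|t|\le M_\eps+(|t|-M_\eps)_+$ and $\eps M_\eps\le2\nu$.

(c) Lemma~\ref{lem:process} with $f(u,t)=|t|$ and the two bounds of Theorem~\ref{thm:pre} give $\frac1n\sum_i|h\tr x_i^*|\le C\sigma r$.
So all but a fraction $\eps+Cr$ of the residuals $y_i-x_i\tr\tilde\beta$ are within $\kappa\sigma/32$ of $u_i$.
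By \ref{a:error} and Hoeffding's inequality, a fraction at least $\kappa/2-C\lambda_0$ of the errors satisfies $|u_i|\le\sigma/4$.
By \ref{a:normal}, a fraction at most $\kappa/8+C\lambda_0$ satisfies $|u_i|\le\kappa\sigma/16$.
For small $r$, the $\lceil\kappa n/4\rceil$-th smallest absolute residual therefore lies in $[\kappa\sigma/32,\sigma/2]$.
\end{proof}

The next lemma is the main step towards Theorem~\ref{thm:oracle}.
Its proof describes all oracle fits that the adversary can produce by one set, whose distribution is rotation invariant and whose width is small.

\begin{lemma}\label{lem:oracle}
Fix a deterministic $\tau\in[\tau_0,\sigma/2]$.
With high probability the following hold for every $(\eps,0)$-contamination, every $\omega\in[0,1]^n$ with $\sum_i(1-\omega_i)\le\eps n$, and every minimizer $b^\omega$ of $L_\omega$ over vectors supported on $S$.
\begin{enumerate}[label=(\alph*)]
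\item $\|b^\omega-\beta^0\|\le C\sigma\nu_2$ and $\|b^\omega-\beta^0\|_\infty\le C\sigma\nu$.
\item For $j\notin S$, $\ |\partial_jL_\omega(b^\omega)|\le C\nu+\frac1n\sum_{i\in O}\omega_i(|x_{ij}|+|x_{ij}^*|)$.
\item If $d\in\R^p$ satisfies $\|d\|\le\tau/2$ and $\lambda_0\|d\|_1\le c_1\|d\|$, then
\[
\Gamma(d):=L_\omega(b^\omega+d)-L_\omega(b^\omega)-d\tr\nabla L_\omega(b^\omega)\ge\frac{c_0\|d\|^2}{2\tau}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{a:moment} and \ref{a:ball}, $\kappa^3I\preceq\Sigma\preceq I$.
Let $X_S$ be the $n\times s$ matrix of relevant predictors, which the contamination leaves unchanged.
Then $G=X_S\Sigma_{SS}^{-1/2}$ is a standard Normal matrix independent of $\mathbf u=(u_1,\dots,u_n)\tr$.
Let $\psi=\rho_\tau'$, applied entry-wise to vectors.
It is bounded by $1$ and is $(1/\tau)$-Lipschitz.
Define
\[
\cK=\{\delta\in\R^n:\|\delta\|_\infty\le2,\ \|\delta\|_1\le3\eps n\}.
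\]
Elements of $\cK$ have norm at most $\sqrt{6\eps n}$.
They satisfy $\delta\tr\xi\le3\eps nM_\eps+2\sum_i(|\xi_i|-M_\eps)_+$, so $\cW(\cK)\le Cn\nu$.

\medskip\noindent\emph{Step 1: a rotation invariant event.}
Let $\mathcal G$ be the event that
\begin{gather}
\|G\|_{\mathrm{op}}\le2\sqrt n,\qquad
\|G\tr\psi(\mathbf u)\|+\sup_{\delta\in\cK}\|G\tr\delta\|\le Cn\nu_2,\qquad
\cW(G\tr\cK)\le Cn\sqrt s\,\nu,\label{eq:G1}\\
\avg\one\{|u_i|\le\tau_0/4\}\min\{(G\eta)_i^2,1\}\ge3c_0\quad\text{for all unit vectors }\eta\in\R^s.\label{eq:G2}
\end{gather}
This event has high probability.
The first two bounds in~\eqref{eq:G1} follow from the Chevet--Gordon inequality and concentration, conditionally on $\mathbf u$.
For the third, $\cW(G\tr\cK)$ has mean at most $\sqrt s\,\cW(\cK)$ and is $\sqrt{6\eps n}$-Lipschitz in $G$ for the Frobenius norm.
Inequality~\eqref{eq:G2} follows from Lemma~\ref{lem:normal}(a), because $\|\Sigma_{SS}^{-1/2}\eta\|\ge1$ and $\lambda_0\sqrt s\le c_1$.
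The event $\mathcal G$ is unchanged when $G$ is replaced by $GV$ with $V$ orthogonal.

\medskip\noindent\emph{Step 2: the possible oracle fits.}
Work on $\mathcal G$.
Let $\Phi(\eta)=\frac1n\sum_i\rho_\tau(u_i-(G\eta)_i)$, and let $\mathcal B$ be the ball in $\R^s$ with center $0$ and radius $\sqrt{c_0}\,\tau/8$.
For $\eta\in\mathcal B$, at most $c_0n$ indices satisfy $|(G\eta)_i|>\tau/4$.
For $\eta,\eta'\in\mathcal B$, discard these indices for both vectors from~\eqref{eq:G2}.
At the remaining indices with $|u_i|\le\tau_0/4$, both residuals lie in the quadratic part of $\rho_\tau$.
Hence
\begin{equation}\label{eq:monotone}
(\eta-\eta')\tr\{\nabla\Phi(\eta)-\nabla\Phi(\eta')\}\ge c_0\|\eta-\eta'\|^2/\tau .
\end{equation}
For $\delta\in\cK$, the gradient of the convex function $\Phi(\eta)-\delta\tr G\eta/n$ at $0$ has norm at most $C\nu_2$.
Since $\nu_2$ is small, \eqref{eq:monotone} shows that this function has a unique minimizer $\eta(\delta)$, which lies in the interior of $\mathcal B$.
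Again by~\eqref{eq:monotone},
\begin{equation}\label{eq:lipschitz}
\|\eta(\delta)\|\le C\sigma\nu_2,\qquad
\|\eta(\delta)-\eta(\delta')\|\le\frac{C\sigma}n\|G\tr(\delta-\delta')\| .
\end{equation}
The minimizer is characterized by $G\tr\varphi(\delta)=0$, where $\varphi(\delta)=\psi(\mathbf u-G\eta(\delta))+\delta$.

Now take a contamination, weights $\omega$ and a minimizer $b^\omega$.
Put $\eta=\Sigma_{SS}^{1/2}(b^\omega_j-\beta^0_j)_{j\in S}$ and
\[
\delta_i=\omega_i\psi(y_i-x_i\tr b^\omega)-\psi(u_i-(G\eta)_i).
\]
Then $|\delta_i|\le2$ for all $i$, and $|\delta_i|\le1-\omega_i$ for $i\notin O$.
So $\delta\in\cK$.
The first-order condition for $b^\omega$ reads $G\tr\{\psi(\mathbf u-G\eta)+\delta\}=0$.
Therefore
\begin{equation}\label{eq:identify}
\eta=\eta(\delta),\qquad \varphi_i(\delta)=\omega_i\psi(y_i-x_i\tr b^\omega).
\end{equation}
With~\eqref{eq:lipschitz}, this proves the first bound in~(a).

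\medskip\noindent\emph{Step 3: coordinates.}
If $s\le\ell$, then $\nu_2\le2\nu$ and the second bound in~(a) follows from the first.
Let $s>\ell$ and fix a unit vector $v\in\R^s$.
Replace $G$ by $GV$, where $V$ is an independent, uniformly distributed orthogonal matrix.
This preserves the law of $(G,\mathbf u)$ and the event $\mathcal G$, and it replaces $\eta(\delta)$ by $V\tr\eta(\delta)$.
Thus, on $\mathcal G$, the variable $\sup_\delta v\tr\eta(\delta)$ has the same law as $\sup_\delta\vartheta\tr\eta(\delta)$, where $\vartheta$ is uniform on the sphere and independent of $(G,\mathbf u)$.

Condition on $(G,\mathbf u)$.
By~\eqref{eq:lipschitz}, the Sudakov--Fernique inequality and~\eqref{eq:G1},
\[
\E_\vartheta\sup_{\delta\in\cK}\vartheta\tr\eta(\delta)
\le\frac C{\sqrt s}\,\cW(\eta(\cK))
\le\frac{C\sigma}{n\sqrt s}\,\cW(G\tr\cK)\le C\sigma\nu .
\]
The supremum is $C\sigma\nu_2$-Lipschitz in $\vartheta$, and $\nu_2\sqrt{\ell/s}\le2\nu$.
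So it is at most $C\sigma\nu$, except with probability $e^{-3\ell}$.
The $s$ rows of $\Sigma_{SS}^{-1/2}$ have norm at most $\kappa^{-3/2}$.
A union bound over their directions, with both signs, completes the proof of~(a).

\medskip\noindent\emph{Step 4: gradients.}
For $j\notin S$, the $j$-th column of the uncontaminated design can be written as $Ga_j+\gamma_j\xi^{(j)}$.
Here $a_j$ and $\gamma_j\in[0,1]$ are deterministic, and $\xi^{(j)}\sim N_n(0,I)$ is independent of $(G,\mathbf u)$.
Since $G\tr\varphi(\delta)=0$, the inner product of this column with $\varphi(\delta)$ is $\gamma_j\varphi(\delta)\tr\xi^{(j)}$.
By~\eqref{eq:G1} and~\eqref{eq:lipschitz}, the map $\varphi$ is $C$-Lipschitz on $\cK$.
Also $\|\varphi(\delta)\|\le3\sqrt n$.
Conditionally on $(G,\mathbf u)$, the Sudakov--Fernique inequality and concentration give, with high probability,
\[
\max_{j\notin S}\ \sup_{\delta\in\cK}|\varphi(\delta)\tr\xi^{(j)}|\le C\,\cW(\cK)+3\sqrt{6n\ell}\le Cn\nu .
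\]
By~\eqref{eq:identify}, $\partial_jL_\omega(b^\omega)=-\frac1n\sum_i\varphi_i(\delta)x_{ij}$ and $|\varphi_i(\delta)|\le\omega_i$.
Replacing $x_{ij}$ by $x_{ij}^*$ changes only the terms with $i\in O$.
This proves~(b).

\medskip\noindent\emph{Step 5: curvature.}
By convexity, every observation contributes a non-negative amount to $\Gamma(d)$.
Suppose $i\notin O$, $|u_i|\le\tau_0/4$ and $|(G\eta)_i|\le\tau/4$.
Then the residual at $b^\omega$ is at most $\tau/2$ in absolute value.
With $v=d/\|d\|$, the contribution of this observation is at least
\[
\frac{\omega_i}{2\tau n}\min\{(d\tr x_i^*)^2,\tau^2/4\}
\ge\frac{\omega_i\|d\|^2}{2\tau n}\min\{(v\tr x_i^*)^2,1\}.
\]
Since $\eta\in\mathcal B$, Lemma~\ref{lem:normal}(a) gives $\Gamma(d)\ge(3c_0-c_0-2\eps)\|d\|^2/(2\tau)$.
For $\eps\le c_0/2$ this proves~(c).
\end{proof}

\subsection{Exact variable selection}\label{app:selection}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
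The interval $[\tau_0,\sigma/2]$ contains at most $\log_2(64/\kappa)$ integer powers of two.
We intersect the events of Lemma~\ref{lem:oracle} for these values with the events of Lemma~\ref{lem:normal} and Theorem~\ref{thm:pre}.
Since $n\ge C$, the intersection has probability at least $1-2/(np)$.
On it, Lemma~\ref{lem:oracle} applies to the data-dependent scale $\tau$.

Let $\omega$ solve~\eqref{eq:omega}, and let $b^\omega$ be as in Lemma~\ref{lem:oracle}.
This minimizer and those in~\eqref{eq:adaptive} exist, because the objectives are convex, piecewise quadratic and non-negative.
The gradient $\nabla L_\omega(b^\omega)$ vanishes on $S$.
By Lemmas~\ref{lem:normal}(b) and~\ref{lem:oracle}(b), we can choose $A_3\ge1$ such that its other entries are at most $\lambda/2$ in absolute value.
Let $A_4=4/c_0$.
Then $\theta\le A_3A_4\sigma\nu$.
If the constant in~\eqref{eq:betamin} is large enough, Lemma~\ref{lem:oracle}(a) shows that $|\beta^0_j|\ge2\theta$ and $|b^\omega_j|\ge2\theta$ for all $j\in S$.

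Let $N_t$ be the size of the symmetric difference of $S_t$ and $S$.
At each index in this difference, $b^{(t)}$ differs from both $\beta^0$ and $b^\omega$ by at least $\theta$.
Hence
\begin{equation}\label{eq:count}
\theta\sqrt{N_0}\le\|\tilde\beta-\beta^0\|,\qquad
\theta\sqrt{N_t}\le\|b^{(t)}-b^\omega\| .
\end{equation}
By Theorem~\ref{thm:pre}, $\lambda_0\sqrt{N_0}\le\lambda\sqrt{N_0}\le Cr$.
As $r$ is small, the following holds for $t=0$:
\begin{equation}\label{eq:induction}
\lambda\sqrt{N_t}<c_0/4,\qquad 3\lambda_0\sqrt{s+N_t}\le c_1 .
\end{equation}

Assume~\eqref{eq:induction} for some $t$, and let $d=\alpha(b^{(t+1)}-b^\omega)$ with $\alpha\in[0,1]$.
By convexity, the objective in~\eqref{eq:adaptive} is no larger at $b^\omega+d$ than at $b^\omega$.
With $T=(S\cup S_t)^c$ this gives
\[
0\ge\Gamma(d)-\frac\lambda2\|d_{S^c}\|_1+\lambda\|d_T\|_1-\lambda\|d_{S\setminus S_t}\|_1 .
\]
Since $S^c$ is the disjoint union of $T$ and $S_t\setminus S$, it follows that
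\[
\Gamma(d)+\frac\lambda2\|d_T\|_1\le\lambda\sqrt{N_t}\,\|d\| .
\]
As $\Gamma(d)\ge0$, we get $\|d\|_1\le3\sqrt{s+N_t}\,\|d\|$.
If $\|d\|\le\tau/2$, Lemma~\ref{lem:oracle}(c) therefore applies and yields
\[
\|d\|\le2\tau\lambda\sqrt{N_t}/c_0<\tau/2 .
\]
So no $d$ on the segment has norm exactly $\tau/2$, and the bound holds for $\alpha=1$.
By~\eqref{eq:count} and the choice of $A_4$, we obtain $N_{t+1}\le N_t/4$.
In particular, \eqref{eq:induction} holds for $t+1$.

By induction $N_t\le4^{-t}p$, which is less than one at $t=\lceil\log_2p\rceil$.
This proves~(i).
Part~(ii) is Lemma~\ref{lem:oracle}(a) with all weights equal to one.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider $\beta^{(j)}=a(e_1+\dots+e_{s-1}+e_j)$ for $j=s,\dots,p$.
The Kullback--Leibler divergence between two of the corresponding samples is $na^2$.
If $4na^2\le\log(p-s+1)$, Fano's inequality bounds the average probability of success by $1/4+\log2/\log8<5/8$, without any contamination.

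Otherwise $a\le\eps/2$.
Couple the samples for $\beta^{(s)}$ and $\beta^{(s+1)}$ by using the same predictors and a maximal coupling of each response.
Each response differs with probability at most $a\,\E|x_s-x_{s+1}|/\sqrt{2\pi}\le a/2$.
By Markov's inequality, at most $\eps n$ responses differ with probability at least $3/4$.
On that event the adversary turns the first sample into the second.
The two probabilities of success then sum to at most $5/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdegree}]
We begin with a calculation common to both parts.
Let $T$ be a uniformly random subset of size $t$ of a fixed set of at least $t^2$ predictors, and let $v=\one_T/\sqrt t$.
Under $Q$, draw $n$ independent copies of $(\zeta,x)\sim N_{1+p}(0,I)$.
Under $P$, given $T$, draw $n$ independent copies of $(\zeta,x)$ with
\[
\zeta\sim N(0,1),\qquad x=\xi v+g,\qquad g\sim N_p\bigl(0,I-(1-\gamma^2)vv\tr\bigr).
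\]
Here $\gamma\in(0,1)$, and $g$ is independent of $(\zeta,\xi)$.
The scalar $\xi$ is bounded by a constant depending only on $\eps$.
Its law given $\zeta$ will be chosen so that, given $\zeta$, the moments of $v\tr x$ of order less than $q$ are those of $N(0,1)$.

Let $\mathrm h_k$ be the orthonormal Hermite polynomials, $c_k(\zeta)=\E_P\{\mathrm h_k(v\tr x)\mid\zeta\}$ and $\alpha_k=\E c_k(\zeta)^2$.
Then $\alpha_0=1$ and $\alpha_k=0$ for $0<k<q$.
Cram\'er's inequality $|\mathrm h_k(z)|\le1.09\,e^{z^2/4}$ gives $\alpha_k\le\chi$ for all $k$, where $\chi$ depends only on $\eps$.
Given $T$, the likelihood ratio of one observation is $\sum_kc_k(\zeta)\mathrm h_k(v\tr x)$.
Project the likelihood ratio of $P$ to $Q$ onto the functions in $L^2(Q)$ which are polynomials of degree at most $D$ in $x_1,\dots,x_n$, with arbitrary dependence on the $\zeta_i$.
The projection has squared norm
\[
\Lambda=\E\sum_{k_1+\dots+k_n\le D}\ \prod_{i=1}^n\alpha_{k_i}(Z/t)^{k_i},
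\]
where $Z=|T\cap T'|$ for an independent copy $T'$ of $T$.
All factorial moments of $Z$ are at most one, so $\E Z^k\le k^k$.
There are at most $(nD)^l$ index vectors with exactly $l$ non-zero entries.
Such a vector contributes only if all these entries are at least $q$, which forces $ql\le D$.
Since $0\le Z/t\le1$,
\[
\Lambda-1\le\sum_{1\le l\le D/q}(nD\chi)^l\,\E(Z/t)^{ql}\le\sum_{l\ge1}\Bigl(\frac{n\chi D^{q+1}}{t^q}\Bigr)^l .
\]
By the Cauchy--Schwarz inequality, $|\E_PF-\E_QF|^2\le(\Lambda-1)\operatorname{Var}_QF$ for every polynomial $F$ of degree at most $D$.
We will use $(t,q)=(s,2)$ and $(t,q)=(\lfloor\sqrt s\rfloor,4)$.
In both cases $\Lambda\to1$.
The response will be a fixed linear function of $(\zeta,x)$, so polynomials in the data are polynomials of no higher degree in the $(\zeta_i,x_i)$.

\medskip\noindent\emph{Part (i).}
Let $T$ be a subset of size $s$ of all $p$ predictors, and let $y=\zeta$.
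Under $Q$ we have $\beta^0=0$.
Under $P$, the uncontaminated predictors are $x^*=av+g$ with $a=\sqrt{1-\gamma^2}\,\zeta$.
This is model~\eqref{eq:model} with $\Sigma=I$, $\beta^0=\sqrt{1-\gamma^2}\,v$ and error variance $\gamma^2$.
Any prescribed ratio is attained by the choice of $\gamma$.

Choose $M$ with $\PP(|\zeta|>M)=\eps/4$.
If $|\zeta|>M$, let $\xi=0$.
Otherwise let $\xi=a$ with probability $1-\eps/4$, and $\xi=-(4/\eps-1)a$ with probability $\eps/4$.
Then $\xi$ is bounded and $\E(\xi\mid\zeta)=0$, as required for $q=2$.
Each observation is altered independently with probability at most $\eps/2$, and only in the relevant predictors $T$.

\medskip\noindent\emph{Part (ii).}
Let $T$ be a subset of size $t=\lfloor\sqrt s\rfloor$ of $\{1,\dots,s\}$.
Put
\[
\gamma^2=\frac12,\qquad\mu=\frac{\sqrt\eps}8,\qquad\mu'=\frac\mu{\mu^2+1/2},\qquad b=-\frac{\mu'}{\sqrt t}\one_{\{1,\dots,s\}},\qquad y=x\tr b+\zeta .
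\]
Under $Q$ this is model~\eqref{eq:model} with $\beta^0=b$.
Under $P$, the uncontaminated observation is $x^*=av+g$ and $y^*=b\tr x^*+\zeta$, with $a=\mu\zeta$.
Its predictors have covariance $I-(1/2-\mu^2)vv\tr$.
Regressing $\zeta$ on $x^*$ shows that model~\eqref{eq:model} holds with $\beta^0=b+\mu'v$ and error variance $1/(1+2\mu^2)$.
This coefficient vector vanishes on $T$, so the predictors in $T$ are irrelevant.
Its distance from $b$ is $\mu'\ge\sqrt\eps/8$.

It remains to construct $\xi$ with conditional moments $0$, $1/2$, $0$ of orders one to three.
Let $\pi=\eps/8+8a^2$, so that $\E\pi=\eps/4$.
If $\pi>1/2$, let $\xi=\pm2^{-1/2}$ with equal probabilities.
Otherwise let $\xi=a$ with probability $1-\pi$.
With probability $\pi$, draw it from a law whose first three moments are
\[
-\frac{(1-\pi)a}\pi,\qquad\frac{1/2-(1-\pi)a^2}\pi,\qquad-\frac{(1-\pi)a^3}\pi .
\]
Since $a^2\le\pi/8\le1/16$, the implied variance is at least $5/(16\pi)\ge5/8$.
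Since $\pi\ge\eps/8$, the three moments are bounded in terms of $\eps$, and so is the implied skewness $\varsigma$.
The centered two-point law on the roots of $z^2-\varsigma z-1$ has variance $1$ and third moment $\varsigma$.
An affine image of it therefore has the required moments, and its support is bounded in terms of $\eps$.

Thus the calculation applies with $q=4$.
Each observation is altered independently with probability at most $2\E\pi=\eps/2$, and only in the response and in the irrelevant predictors $T$.
In both parts, the law of large numbers shows that at most $\eps n$ observations are altered with probability tending to one.
\end{proof}

\end{document}
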